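# The Radius of Quadratic Convergence of the Full-Newton Step for $P_*(\kappa)$-Horizontal Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how far from the central path of a $P_*(\kappa)$-horizontal linear complementarity problem one may start and still converge to it by strictly feasible full-Newton steps. In the Euclidean proximity measure, the classical analysis gives a radius of order $(1+\kappa)^{-1}$. We prove that the worst-case radius has order $(1+\kappa)^{-1/2}$ in every dimension $n\ge2$, with absolute constants. As a consequence, the classical full-Newton step method, given $\kappa$ and a strictly feasible point near the central path, needs only $O(\sqrt{(1+\kappa)n})$ iterations per digit of accuracy. The infeasible method without centering steps, started from a point that dominates a solution, needs $O((1+\kappa)^{3/2}n)$. In both methods the fixed barrier update parameter is the largest possible up to an absolute factor. For the infeasible method this is shown for $n\ge4$ and all sufficiently large $\kappa$.

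**Keywords** Horizontal linear complementarity problem · Full-Newton step · Quadratic convergence · Handicap · Complexity analysis

## 1 Introduction

Kojima et al. [1] introduced the $P_*(\kappa)$ linear complementarity problem (LCP) and solved it by an interior-point method (IPM) in $O((1+\kappa)\sqrt n)$ iterations per digit of accuracy. Miao [2] obtained the same order for a predictor–corrector method, and Potra and Sheng [3] treated infeasible starting points. Roos designed an infeasible IPM (IIPM) with full-Newton steps for linear optimization [4], and later removed its centering steps [5]. Kheirfam [6] analyzed feasible and infeasible full-Newton step methods for the horizontal problem, $P_*(\kappa)$-HLCP, and Lesaja and Potra [7] gave an adaptive variant. Lee and Yun [8] report $O((1+\kappa)^2n)$ iterations per digit as the best known order for full-Newton step IIPMs, and prove it for a wide class of directions. E.-Nagy and Végh [9] replaced $\kappa$ by its best value under rescaling. Recently, Ma, Végh and Vladu [10] broke the linear dependence on $\kappa$. Using a theorem of Rump [11], they showed that
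$$O\big(\min\{(1+\kappa)\sqrt n,\ n^{9/8}\sqrt{1+\kappa}\}\big)$$
Newton steps per digit suffice.

Our question comes from Corollary 2.1 of [6]. For the proximity measure $\sigma=\|e-xs/\mu\|$, it states that a full-Newton step gives $\sigma^+\le(1+2\kappa)\sigma^2$ whenever $\sigma\le1/(1+\sqrt{3+4\kappa})$. This ball, of radius about $1/(2\sqrt\kappa)$, is then treated as the region of quadratic convergence. But the inequality is a contraction only for $\sigma<1/(1+2\kappa)$, and the count of centering steps in [6, Sect. 4.5] starts from a radius of this smaller order. Between the two radii a step can really increase $\sigma$. Does Newton's method converge there nevertheless?

The goal of this paper is to show that it does, up to an absolute factor in the radius. Put
$$\gamma:=1+\sqrt{1+4\kappa}.$$
We prove the following.

- Full-Newton steps converge quadratically from every strictly feasible point with $\sigma\le1/(280\gamma)$. For $n\ge2$ they can lose strict feasibility from a point with $\sigma<2/\sqrt{1+4\kappa}$ (Theorem 2.1).
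- Started in the first of these balls, the feasible method of [6] works with the barrier update $\theta=1/(560\gamma\sqrt n)$. This order is optimal for $n\ge2$ (Theorem 2.2). The resulting bound is smaller than that of [10] by the factor $\min\{\sqrt{1+\kappa},n^{1/8}\}$.
- If the starting point dominates a solution, the infeasible method works without centering steps for $\theta$ of order $(1+\kappa)^{-3/2}n^{-1}$. This order is optimal for $n\ge4$ and large $\kappa$ (Theorems 4.1 and 4.2).

Optimality refers to these algorithms with a fixed $\theta$, not to the complexity of the problem.

We measure steps in a norm that varies with the iterate, appears only in the analysis, and makes the Newton estimate independent of $\kappa$. This strategy is due to [10], where the norm is a diagonally weighted one. Our norm is defined from the trajectories of a quadratic recursion, in the manner of the Rota–Strang norm [12], and is then used like the local norm of Nesterov and Nemirovskii [13]. The main new step is Lemma 2.4, which bounds these trajectories with no loss in the dimension.

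Section 2 constructs the norm, determines the radius and treats the feasible method. Section 3 describes the infeasible method and Sect. 4 analyzes it. Section 5 concludes.

## 2 The Feasible Full-Newton Step Method

Products, quotients, absolute values and inequalities of vectors are componentwise. We write $e$ for the all-one vector, $e_i$ for the unit vectors and $\|\cdot\|$ for the Euclidean norm. For real $t$, let $(t)_+=\max\{t,0\}$.

### 2.1 The Problem and the Newton Step

Given $Q,R\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the HLCP is
$$\text{(P)}\qquad Qx+Rs=q,\qquad xs=0,\qquad x,s\ge0 .$$
Throughout, $(Q,R)$ is a $P_*(\kappa)$-pair for a given $\kappa\ge0$, that is,
$$Q\xi+R\eta=0\quad\Longrightarrow\quad \xi^T\eta\ge-4\kappa\sum_i(\xi_i\eta_i)_+ . \tag{1}$$
A point $z=(x,s)>0$ is strictly feasible if $Qx+Rs=q$. For $\mu>0$, the $\mu$-center is the strictly feasible point with $xs=\mu e$; it is unique when it exists [1]. For any $z>0$ we put
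$$v:=\sqrt{xs/\mu},\qquad \sigma(z;\mu):=\|e-v^2\| .$$
The full-Newton step moves to $z^+=(x+\Delta x,s+\Delta s)$, where
$$Q\Delta x+R\Delta s=0,\qquad s\Delta x+x\Delta s=\mu e-xs. \tag{2}$$

We work with relative displacements $d=(d_x,d_s)=(\Delta x/x,\Delta s/s)$ and define
$$[d]:=\max\{|d_x|,|d_s|\}\in\mathbb R^n,\qquad \mathcal L_z:=\{d:\ Q(xd_x)+R(sd_s)=0\},$$
$$\gamma_z:=\gamma\sqrt{\max_i x_is_i\big/\min_i x_is_i}.$$

**Lemma 2.1** *Let $z>0$, $d\in\mathcal L_z$ and $\beta\in\mathbb R^n_+$. If $|d_x+d_s|\le\frac12[d]+\beta$, then $\|[d]\|\le\gamma_z\|\beta\|$.*

*Proof* Let $K=(1+4\kappa)\max_i x_is_i/\min_i x_is_i$. By (1), the negative entries of $d_xd_s$ have total size at most $K$ times that of the positive entries. Put $u=[d]$. Real numbers $a,b$ with $|a|\ge|b|$ satisfy $ab=|a|(|a+b|-|a|)$, so
$$d_xd_s=u\,(|d_x+d_s|-u)\le u\beta-\tfrac12u^2\le\tfrac12\beta^2 .$$
Hence $u^T\beta-\frac12\|u\|^2\ge d_x^Td_s\ge-\frac12(K-1)\|\beta\|^2$, which says that $\|u-\beta\|^2\le K\|\beta\|^2$. Finally, $1+\sqrt K\le\gamma_z$. □

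In particular, $d\mapsto d_x+d_s$ is injective on $\mathcal L_z$. Since $\dim\mathcal L_z\ge n$, it is an isomorphism onto $\mathbb R^n$. We denote its inverse by $T_z$. Then
$$\|[T_zr]\|\le\gamma_z\|r\|, \tag{3}$$
and the relative displacement of the step (2) is $T_z(v^{-2}-e)$.

### 2.2 A Bound for Repeated Corrections

The residual left by a Newton step $d$ is essentially $d_xd_s$, whose entries are bounded by $[d]^2$. We therefore call $u^0,u^1,\ldots\in\mathbb R^n$ a *chain at $z$* if
$$u^{j+1}=\big[T_z\big(\varphi^j(u^j)^2\big)\big]\quad\text{for some }\varphi^j\in[-1,1]^n,\qquad j\ge0 .$$
Applying (3) at each link controls a chain from $u^0=[T_zb]$ only for $\|b\|\le\gamma_z^{-2}$. To reach the order $\gamma_z^{-1}$ we need two lemmas.

**Lemma 2.2** *Let $z>0$ and $\beta\in\mathbb R^n_+$. For each $\delta\in[-1,1]^n$ there is a unique $d\in\mathcal L_z$ with*
$$d_x+d_s=\delta\big(\tfrac12[d]+\beta\big). \tag{4}$$
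*It depends continuously on $\delta$ and satisfies $\|[d]\|\le\gamma_z\|\beta\|$.*

*Proof* Define $F:\mathcal L_z\to\mathbb R^n$ by $F(d)=d_x+d_s-\frac12\delta[d]$. Since $|[d]-[d']|\le[d-d']$, Lemma 2.1 applied to $d-d'$ gives
$$\|[d-d']\|\le\gamma_z\|F(d)-F(d')\| . \tag{5}$$
Thus $F$ is continuous and injective, and its range is closed. The range is also open, by invariance of domain, because $\dim\mathcal L_z=n$. So $F(d)=\delta\beta$ has exactly one solution, and Lemma 2.1 bounds it. If $d'$ is the solution for $\delta'$, then $F(d')-F(d)=(\delta'-\delta)(\frac12[d']+\beta)$. Continuity now follows from (5). □

**Lemma 2.3** *Let $\zeta=(\zeta_0,\ldots,\zeta_k)$ be uniformly distributed on $[-1,1]^{k+1}$. Let $Y$ be a measurable function of $\zeta$ with $0\le Y\le H$, where $H>0$. Then, for all $c\in\mathbb R^{k+1}$,*
$$\mathbb E\big(Y|c^T\zeta|\big)\ge\|c\|_\infty\frac{(\mathbb EY)^2}{2H}.$$
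*In particular, $\mathbb E|c^T\zeta|\ge\frac12\|c\|_\infty$.*

*Proof* We may assume $\|c\|_\infty=|c_j|=1$. Conditioning on all variables except $\zeta_j$ shows that $\mathbb P(|c^T\zeta|\le t)\le t$. Therefore
$$\mathbb E\big(Y|c^T\zeta|\big)=\int_0^\infty\mathbb E\big(Y\mathbf 1_{|c^T\zeta|>t}\big)\,dt\ge\int_0^\infty(\mathbb EY-Ht)_+\,dt=\frac{(\mathbb EY)^2}{2H}.\qquad\square$$

The next proof represents all links of a chain as moments of a single family of solutions of (4). In this way the factor $\gamma_z$ is paid only once.

**Lemma 2.4** *Let $z>0$ and $\|b\|<1/(32\gamma_z)$. Every chain at $z$ with $u^0=[T_zb]$ satisfies $\|u^k\|\le2^{-k}/16$ for all $k\ge0$.*

*Proof* Fix $k$ and the multipliers $\varphi^j$ of the chain. Choose $\alpha>0$ so small that $\beta:=2|b|+2\alpha e$ satisfies $\gamma_z\|\beta\|\le1/16$. Let $\operatorname{sat}(t)=\max\{-1,\min\{1,t\}\}$, and let $\zeta$ be as in Lemma 2.3.

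For $c=(c^0,\ldots,c^k)\in(\mathbb R^n)^{k+1}$, put $g=\sum_j\zeta_jc^j$. Let $d=d(\zeta)$ solve (4) with $\delta=\operatorname{sat}(g)$. By Lemma 2.2, $\|[d]\|\le1/16$ for every $\zeta$. Define
$$m:=\mathbb E\,[d],\qquad d^j:=2^{-j}\,\mathbb E(\zeta_jd)\in\mathcal L_z\quad(0\le j\le k).$$
Then
$$[d^j]\le2^{-j}m,\qquad\|m\|\le\tfrac1{16}. \tag{6}$$
Put $h^0=b$ and $h^j=2^j\varphi^{j-1}[d^{j-1}]^2$ for $1\le j\le k$. Define $\Phi=(\Phi^0,\ldots,\Phi^k)$ by
$$\Phi^j(c):=\mathbb E\big(\zeta_j(d_x+d_s)\big)-h^j .$$
This map is continuous, by Lemma 2.2 and dominated convergence.

Suppose that $\Phi(c)=0$. Then $d^0=T_zb$ and $d^j=T_z(\varphi^{j-1}[d^{j-1}]^2)$ for $j\ge1$. By induction $[d^j]=u^j$, and (6) proves the lemma. It remains to find a zero of $\Phi$.

Fix a coordinate $i$ and let $\ell_i=\max_j|c^j_i|$. By (6),
$$\sum_jc_i^jh_i^j\le\ell_i\Big(|b_i|+m_i^2\sum_{j\ge1}2^j4^{1-j}\Big)=\ell_i\big(|b_i|+4m_i^2\big).$$
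On the other hand, $t\operatorname{sat}(t)\ge|t|-1$ and $\frac12[d]_i+\beta_i\le1$. Hence (4) and Lemma 2.3, with $Y=[d]_i$ and $H=1/16$, give
$$\begin{aligned}\sum_jc^j_i\,\mathbb E\big(\zeta_j(d_x+d_s)_i\big)&=\mathbb E\Big(g_i\operatorname{sat}(g_i)\big(\tfrac12[d]_i+\beta_i\big)\Big)\\&\ge\tfrac12\mathbb E\big([d]_i|g_i|\big)+\beta_i\,\mathbb E|g_i|-1\\&\ge\ell_i\big(4m_i^2+|b_i|+\alpha\big)-1 .\end{aligned}$$
Subtracting and summing over $i$, we obtain $\langle c,\Phi(c)\rangle\ge\alpha\sum_i\ell_i-n$. This is positive on a sufficiently large sphere about the origin. A continuous map with this property has a zero inside the sphere, by Brouwer's theorem [14, Sect. 6.3]. □

### 2.3 A Local Norm and Its Properties

Let $\mathcal B_z$ be the set of $u\in\mathbb R^n$ such that every chain at $z$ with $u^0=u$ stays in the closed Euclidean unit ball. A norm is *monotone* if $|u|\le|u'|$ implies that the norm of $u$ is at most that of $u'$.

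**Lemma 2.5** *For $z>0$, the set $\mathcal B_z$ is the unit ball of a monotone norm $\|\cdot\|_z$ with the following properties.*

(a) *$\|u\|\le\|u\|_z$, and $\|[T_zr]\|_z\le\|u\|_z\|u'\|_z$ whenever $|r|\le|uu'|$.*

(b) *Every norm with the two properties in* (a) *is at least $\|\cdot\|_z$.*

(c) *$\|u\|_z\le\gamma_z\|u\|$ and $\|[T_zb]\|_z\le32\gamma_z\|b\|$ for all $u,b\in\mathbb R^n$.*

*Proof* Call a set *invariant* if, together with $u$, it contains $[T_zr]$ for all $|r|\le u^2$. Then $\mathcal B_z$ is the largest invariant subset of the Euclidean unit ball. It is closed, because for fixed multipliers each $u^j$ is a continuous function of $u^0$. By (3), the Euclidean ball of radius $1/\gamma_z$ is invariant, so it lies in $\mathcal B_z$.

Let $\mathcal C$ consist of all $u$ with $|u|\le t|u'|+(1-t)|u''|$ for some $u',u''\in\mathcal B_z$ and $t\in[0,1]$. If $|r|\le u^2$ for such a vector, then $|r|\le tu'^2+(1-t)u''^2$. So $r=tr'+(1-t)r''$ with $|r'|\le u'^2$ and $|r''|\le u''^2$, and
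$$[T_zr]\le t[T_zr']+(1-t)[T_zr''] .$$
Thus $\mathcal C$ is an invariant subset of the unit ball, and $\mathcal C=\mathcal B_z$. It follows that $\mathcal B_z$ is the unit ball of a monotone norm.

The first part of (a) is clear. For the second we may assume $\|u\|_z=\|u'\|_z=1$. Then $w=\frac12(|u|+|u'|)\in\mathcal B_z$ and $|r|\le w^2$, so $[T_zr]\in\mathcal B_z$. The unit ball of a norm as in (b) is an invariant subset of the Euclidean unit ball, which proves (b). Part (c) follows from the ball of radius $1/\gamma_z$ and from Lemma 2.4. □

**Lemma 2.6** *Let $z>0$, and let $p=(p_x,p_s)\in\mathbb R^{2n}$ satisfy $\lambda:=\|[p]\|_z<1/3$. Then $z':=(x(e+p_x),s(e+p_s))>0$, and for all $r\in\mathbb R^n$,*
$$\|[T_{z'}r]\|_{z'}\le\frac{\|[T_zr]\|_z}{(1-3\lambda)^2}.$$

*Proof* Positivity follows from $[p]\le\lambda e$. Let $d'=T_{z'}r$ and $d=((e+p_x)d'_x,(e+p_s)d'_s)$. Then $d\in\mathcal L_z$ and $[d]\ge(1-\lambda)[d']$. Moreover $d_x+d_s=r+r'$ with $|r'|\le2[p][d']$. By Lemma 2.5(a),
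$$(1-\lambda)\|[d']\|_z\le\|[T_zr]\|_z+2\lambda\|[d']\|_z .$$
Hence $\|[T_{z'}r]\|_z\le\|[T_zr]\|_z/(1-3\lambda)$ for every $r$. Consequently the norm $\|\cdot\|_z/(1-3\lambda)$ has both properties of Lemma 2.5(a) at the point $z'$. By Lemma 2.5(b), it is at least $\|\cdot\|_{z'}$. The two estimates together give the claim. □

### 2.4 Quadratic Convergence of the Full-Newton Step

For $z>0$, feasible or not, define the decrement
$$\lambda(z;\mu):=\big\|[T_z(v^{-2}-e)]\big\|_z .$$
If $\sigma(z;\mu)\le1/32$, then $\gamma_z\le\sqrt{33/31}\,\gamma$ and $v^{-2}\le\frac{32}{31}e$. In this case Lemma 2.5(c) gives
$$33\gamma_z\le35\gamma,\qquad\|[T_z(v^{-2}b)]\|_z\le35\gamma\|b\|,\qquad\lambda(z;\mu)\le35\gamma\,\sigma(z;\mu). \tag{7}$$

**Lemma 2.7** *Let $z>0$ and $\mu>0$, and let $(\Delta x,\Delta s)$ be any pair with $s\Delta x+x\Delta s=\mu e-xs$. Suppose that its relative displacement $d$ satisfies $\lambda:=\|[d]\|_z\le1/8$. Then*
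$$z^+>0,\qquad\lambda(z^+;\mu)\le4\lambda^2,\qquad\sigma(z^+;\mu)\le2\lambda^2 .$$

*Proof* Lemma 2.6 gives $z^+>0$. From $\mu e=xs(e+d_x+d_s)$ and $x^+s^+=xs(e+d_x)(e+d_s)$ we get
$$\frac{x^+s^+}{\mu}-e=\frac{d_xd_s}{e+d_x+d_s},\qquad\frac{\mu e}{x^+s^+}-e=\frac{-d_xd_s}{(e+d_x)(e+d_s)} .$$
The first vector has Euclidean norm at most $\lambda^2/(1-2\lambda)\le2\lambda^2$. The second is bounded in absolute value by $[d]^2/(1-\lambda)^2$. So Lemmas 2.5(a) and 2.6 yield
$$\lambda(z^+;\mu)\le\frac{\lambda^2}{(1-\lambda)^2(1-3\lambda)^2}\le\Big(\frac{64}{35}\Big)^2\lambda^2\le4\lambda^2.\qquad\square$$

To show sharpness we use, for $n\ge2$, the pair
$$Q=I+2\sqrt{\frac{1+4\kappa}{n-1}}\;e_n(e-e_n)^T,\qquad R=-I. \tag{8}$$
If $\eta=Q\xi$, then $\xi_i\eta_i=\xi_i^2$ for $i<n$. Completing the square and using the Cauchy–Schwarz inequality gives $\xi_n\eta_n\ge-(1+4\kappa)\sum_{i<n}\xi_i^2$. Hence (8) is a $P_*(\kappa)$-pair.

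**Theorem 2.1** (a) *Let $z^0$ be strictly feasible with $\sigma:=\sigma(z^0;\mu)\le1/(280\gamma)$. Then the full-Newton iterates $z^k$ for this fixed $\mu$ are strictly feasible and converge to the $\mu$-center. For $k\ge1$,*
$$\lambda(z^k;\mu)\le4\lambda(z^{k-1};\mu)^2,\qquad\sigma(z^k;\mu)\le\tfrac18(140\gamma\sigma)^{2^k}\le\tfrac18\,2^{-2^k}.$$

(b) *For all $n\ge2$ and $\kappa\ge0$, there are a $P_*(\kappa)$-HLCP and a strictly feasible $z$ with $\sigma(z;1)<2/\sqrt{1+4\kappa}$ such that the full-Newton step for $\mu=1$ is not strictly feasible.*

*Proof* (a) Write $\lambda_k=\lambda(z^k;\mu)$. By (7), $\lambda_0\le35\gamma\sigma\le1/8$. Lemma 2.7 and induction give strict feasibility, $\lambda_{k+1}\le4\lambda_k^2$ and $\sigma(z^{k+1};\mu)\le2\lambda_k^2$. Thus $4\lambda_k\le(140\gamma\sigma)^{2^k}$, which proves the estimates. The relative displacements are bounded by the summable numbers $\lambda_k\le1/8$. So the iterates converge to a positive point, and this point is feasible with $xs=\mu e$.

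(b) Take (8), $x=s=(t,\ldots,t,1)$ with $0<t<1$, and $q=Qx+Rs$. Then $\sigma=\sqrt{n-1}\,(1-t^2)$, and (2) gives
$$\Delta x_i=\Delta s_i=\frac{1-t^2}{2t}\quad(i<n),\qquad\Delta s_n=-\Delta x_n=\frac{\sqrt{1+4\kappa}}{2t}\,\sigma .$$
By continuity, some $t\in(0,1)$ has $\sigma=2t/\sqrt{1+4\kappa}$. For this $t$ we have $x_n^+=0$. □

In the example of part (b), every $t$ gives $\|e-x^+s^+\|\ge\Delta x_n^2\ge\frac14(1+4\kappa)\sigma^2$. This exceeds $\sigma$ once $\sigma>4/(1+4\kappa)$. So part (a) cannot be proved by showing that $\sigma$ decreases at each step.

### 2.5 The Algorithm and Its Iteration Bound

The feasible method is the one studied in [6]. Only its parameters change.

> **Algorithm 1: Feasible full-Newton step method.**
>
> **Input:** $\epsilon>0$; $\theta,\tau\in(0,1)$; $\mu^0>0$; a strictly feasible $z^0$ with $\sigma(z^0;\mu^0)\le\tau$.
>
> Set $z:=z^0$ and $\mu:=\mu^0$.
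>
> **While** $x^Ts>\epsilon$: solve (2), set $z:=z+(\Delta x,\Delta s)$, and then set $\mu:=(1-\theta)\mu$.

Call $(z,\mu)$ *well centered* if $z>0$, $\sigma(z;\mu)\le1/32$ and $\lambda(z;\mu)\le1/16$. The next lemma also allows the affine constraint to move, as needed in Sect. 4.

**Lemma 2.8** *Let $(z,\mu)$ be well centered, and let $\theta\ge0$ and $a,b\in\mathbb R^n$ satisfy*
$$\theta\sqrt n+\|a/x\|+\|b/s\|\le\frac1{560\gamma}. \tag{9}$$
*Then the system*
$$Q\Delta x+R\Delta s=Qa+Rb,\qquad s\Delta x+x\Delta s=(1-\theta)\mu e-xs$$
*has a unique solution, and $(z^+,(1-\theta)\mu)$ is well centered.*

*Proof* Let $p=(a/x,b/s)$. The system says that $d-p\in\mathcal L_z$ and $d_x+d_s=(1-\theta)v^{-2}-e$. Its unique solution is
$$d=T_z(v^{-2}-e)-\theta\,T_zv^{-2}+p-T_z(p_x+p_s).$$
By Lemma 2.5(c), (7) and (9),
$$\|[d]\|_z\le\tfrac1{16}+35\gamma\theta\sqrt n+33\gamma_z\big(\|p_x\|+\|p_s\|\big)\le\tfrac1{16}+\tfrac{35}{560}=\tfrac18 .$$
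Now apply Lemma 2.7 with $(1-\theta)\mu$ in place of $\mu$. □

**Theorem 2.2** (a) *Let $\tau=1/(280\gamma)$, $\theta=1/(560\gamma\sqrt n)$ and $\epsilon<2n\mu^0$. Then all iterates of Algorithm 1 are strictly feasible, and it stops after at most*
$$1+\Big\lceil560\,\gamma\sqrt n\,\log\frac{2n\mu^0}{\epsilon}\Big\rceil$$
*iterations.*

(b) *Let $n\ge2$, $\epsilon<n$ and $2/\big(1+\sqrt{(1+4\kappa)(n-1)}\big)\le\theta<1$. On some $P_*(\kappa)$-HLCP, Algorithm 1 loses strict feasibility although it starts on the central path.*

*Proof* (a) By (7) and Lemma 2.7, $(z^1,\mu^0)$ is well centered. By Lemma 2.8 with $a=b=0$, so is $(z^{k+1},(1-\theta)^k\mu^0)$ for every $k$. Therefore $(x^{k+1})^Ts^{k+1}\le2n\mu^0\exp(-k\theta)$, and the bound follows.

(b) Take (8), $x^0=s^0=e$, $q=Qe-e$ and $\mu^0=1$. The first step is zero. The second has $\Delta x_i=\Delta s_i=-\theta/2$ for $i<n$, and
$$\Delta s_n=-\tfrac\theta2\big(1+\sqrt{(1+4\kappa)(n-1)}\big)\le-1.\qquad\square$$

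## 3 The Infeasible Full-Newton Step Method

We now assume that (P) has a solution $(x^*,s^*)$ and that $\rho_p,\rho_d>0$ satisfy
$$\|x^*\|_\infty\le\rho_p,\qquad\|s^*\|_\infty\le\rho_d. \tag{10}$$
The method starts from $x^0=\rho_pe$, $s^0=\rho_de$ and $\mu^0=\rho_p\rho_d$.

### 3.1 The Perturbed Problems

Let $r^0=q-Qx^0-Rs^0$. Following [4, 6], for $0<\nu\le1$ we consider
$$(\mathrm P_\nu)\qquad q-Qx-Rs=\nu r^0,\qquad x,s\ge0,$$
together with $\mu=\nu\mu^0$. With $\bar x=\nu x^0+(1-\nu)x^*$ and $\bar s=\nu s^0+(1-\nu)s^*$, the equation of $(\mathrm P_\nu)$ becomes
$$Q(x-\bar x)+R(s-\bar s)=0. \tag{11}$$

### 3.2 The Algorithm

An iteration solves the single system
$$Q\Delta x+R\Delta s=\theta\nu r^0,\qquad s\Delta x+x\Delta s=(1-\theta)\mu e-xs. \tag{12}$$
The full step leads from the equation of $(\mathrm P_\nu)$ to that of $(\mathrm P_{(1-\theta)\nu})$. This is the infeasible method of [6] with the centering loop deleted, as Roos [5] did for linear optimization.

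> **Algorithm 2: Infeasible full-Newton step method.**
>
> **Input:** $\epsilon>0$; $\theta\in(0,1)$; $\rho_p,\rho_d>0$.
>
> Set $z:=(\rho_pe,\rho_de)$, $\mu:=\rho_p\rho_d$ and $\nu:=1$.
>
> **While** $\max\{x^Ts,\nu\|r^0\|\}>\epsilon$: solve (12), set $z:=z+(\Delta x,\Delta s)$, and then multiply $\mu$ and $\nu$ by $1-\theta$.

## 4 Analysis of the Infeasible Method

### 4.1 The Iteration Bound

The following estimate is standard; compare [6, Lemma 4.6] and [8, Lemma 4.4].

**Lemma 4.1** *Assume* (10). *If $z>0$ is feasible for $(\mathrm P_\nu)$ and $\sigma(z;\nu\mu^0)\le1/32$, then*
$$\frac{\|x\|_1}{\rho_p}+\frac{\|s\|_1}{\rho_d}\le\frac{65}{32}(1+4\kappa)n .$$

*Proof* We have $(x-\bar x)(s-\bar s)\le xs+\bar x\bar s$. So (1) and (11) give
$$x^T\bar s+s^T\bar x\le(1+4\kappa)(x^Ts+\bar x^T\bar s).$$
Here $x^Ts\le\frac{33}{32}n\mu$. Also $\bar x\bar s\le\mu e$, by (10) and $x^*s^*=0$. The left-hand side is at least $\nu\rho_d\|x\|_1+\nu\rho_p\|s\|_1$. Dividing by $\mu=\nu\rho_p\rho_d$ proves the lemma. □

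**Theorem 4.1** *Suppose that* (P) *has a solution satisfying* (10). *Let $\epsilon<n\mu^0$ and $\theta=1/(1750\,\gamma(1+4\kappa)n)$. Then all iterates of Algorithm 2 are positive. After at most*
$$\Big\lceil1750\,\gamma(1+4\kappa)\,n\,\log\frac{\max\{2n\mu^0,\|r^0\|\}}{\epsilon}\Big\rceil$$
*iterations it stops with $x^Ts\le\epsilon$ and $\|q-Qx-Rs\|\le\epsilon$.*

*Proof* The initial pair has $\sigma=\lambda=0$. Suppose that the current pair is well centered. System (12) is that of Lemma 2.8 with $a=\theta\nu(x^*-x^0)$ and $b=\theta\nu(s^*-s^0)$. We have $|a|\le\theta\nu\rho_pe$, $|b|\le\theta\nu\rho_de$ and $xs\ge\frac{31}{32}\mu e$. Hence, by Lemma 4.1,
$$\theta\sqrt n+\|a/x\|+\|b/s\|\le\theta\sqrt n+\frac{32\theta}{31}\Big(\frac{\|s\|_1}{\rho_d}+\frac{\|x\|_1}{\rho_p}\Big)\le\frac{96}{31}(1+4\kappa)n\theta\le\frac1{560\gamma}.$$
So every iterate is well centered. After $k$ iterations, $\nu\le\exp(-k\theta)$ and $x^Ts\le2n\nu\mu^0$, which gives the bound. □

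### 4.2 A Family of Hard Instances

Let $n\ge4$, and let $W\ge1$, $G>0$ and $\omega>0$ be parameters. For $(\xi,\eta)\in\mathbb R^{2n}$, put
$$\xi_\pm=\xi_1\pm2\xi_2,\qquad\eta_\pm=\eta_1\pm\tfrac12\eta_2,\qquad t=\frac1{n-3}\sum_{i\ge4}\xi_i,\qquad y=W\xi_- .$$
Define $(Q,R)$ by letting $Q\xi+R\eta=0$ stand for the $n$ equations
$$\eta_+=W(\xi_++35t),\qquad\eta_-=Wy,\qquad\frac{\eta_3}{\omega}=\omega\xi_3+Gy,\qquad\eta_i=\xi_i\quad(i\ge4). \tag{13}$$
Take $x^*=e_1$, $s^*=e_3$, $q=Qx^*+Rs^*$ and $\rho_p=\rho_d=1$, so that $\mu=\nu$.

Along the run, the coordinates $i\ge4$ force $s_1+\frac12s_2$ to have order $W$. Near $\nu=1/2$ this quantity passes quickly from $s_1$ to $s_2$, and the third coordinate amplifies the change by $G$.

**Lemma 4.2** *If $W\le\kappa n/35^2$ and $G\le\sqrt\kappa/35$, then* (13) *defines a $P_*(\kappa)$-pair for every $\omega>0$.*

*Proof* Let $(\xi,\eta)$ satisfy (13) and let $\Pi=\sum_i(\xi_i\eta_i)_+$. Then $t^2\le\Pi/(n-3)\le4\Pi/n$. Also $\xi_-\eta_-=y^2$, and $\xi_1\eta_1$ and $\xi_2\eta_2$ are the two numbers
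$$\tfrac14(\xi_+\pm\xi_-)(\eta_+\pm\eta_-). \tag{14}$$
Their sum is $\frac12(\xi_+\eta_++y^2)$.

We claim that $y^2\le70^2\Pi$. This is immediate if $\xi_+\eta_+\ge0$ or $|y|\le70|t|$. Otherwise $\xi_+$ lies between $0$ and $-35t$, so $|\eta_+|\le35W|t|<\frac12|\eta_-|$. Choose the sign in (14) so that $\pm\xi_-$ has the sign of $\xi_+$. That product is then at least $\frac18|\xi_-\eta_-|=y^2/8$, which proves the claim.

Completing squares now gives
$$\xi^T\eta\ge\tfrac12\xi_+\eta_++\xi_3\eta_3\ge-\tfrac18\,35^2Wt^2-\tfrac14G^2y^2\ge-\tfrac32\kappa\Pi .\qquad\square$$

By (11), the deviation $(\xi,\eta)=(x-\bar x,s-\bar s)$ of each iterate satisfies (13). Write $\nu_k,t_k,y_k$ for the values at the $k$th iterate; thus $y_0=0$. The third coordinate occurs in no equation but its own. So the iteration in the other coordinates can be run by itself, and it does not depend on $G$ or $\omega$.

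**Lemma 4.3** *There is an absolute constant $c_0\in(0,1]$ with the following property. If $W\ge24$ and $W\theta\le c_0$, then the coordinates $i\ne3$ of the iterates are positive while $\nu\ge1/4$, and some $k$ with $\nu_{k+1}\ge1/4$ satisfies*
$$y_{k+1}\le\min_{j\le k}y_j-\Big(2+\frac8{W\theta}\Big)^{-1}. \tag{15}$$

*Proof* *The coordinates $i\ge4$.* These satisfy $x_i=s_i=\chi_k$, where $\chi_0=1$ and $2\chi_k\chi_{k+1}=\nu_{k+1}+\chi_k^2$. Put $f_k=\chi_k-\chi_{k+1}$ and $f_{-1}=0$. Then
$$\chi_k^2=\nu_k+f_{k-1}^2,\qquad f_k=\frac{\theta\nu_k+f_{k-1}^2}{2\chi_k}.$$
Thus $\sqrt{\nu_k}\le\chi_k\le1$. Since $\theta\le1/24$, induction gives $0\le f_k\le2\theta$ while $\nu_k\ge1/4$. In this range $t_k=\chi_k-\nu_k$ lies in $[0,1]$ and changes by at most $2\theta$ per step. Moreover $t_k\ge1/5$ when $1/4\le\nu_k\le1/2$.

*The first two coordinates.* Put $X=x_1+2x_2$, $Y=s_1+\frac12s_2$ and $D=s_1-\frac12s_2$. Then (13) reads
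$$Y=\tfrac32\nu+W(X-1-2\nu+35t),\qquad D=\tfrac12\nu+Wy,\qquad x_1-2x_2=1-2\nu+\frac yW. \tag{16}$$
Equivalently, the deviation of these two coordinates from
$$\hat x=\big(1-\tfrac{35}2t,\ \nu-\tfrac{35}4t\big),\qquad\hat s=(\nu,\nu)$$
satisfies $\eta_+=W\xi_+$ and $\eta_-=W^2\xi_-$. These two equations define a $P_*(0)$-pair of order two. For that pair, each step has the form in Lemma 2.8, where $a$ and $b$ are the increments of $\hat x$ and $\hat s$. They are $O(\theta)$, with an absolute constant.

We show by induction that the two coordinates remain well centered for this pair while $\nu\ge1/4$. This holds initially. If it holds at some iterate, then $1/8\le x_is_i\le2$ for $i=1,2$. By (16), $|x_1-2x_2-D/W^2|\le3/2$, and clearly $|D|\le Y$. Hence
$$8\ge2(x_1s_1+x_2s_2)=XY+(x_1-2x_2)D\ge\big(X-\tfrac32\big)Y .$$
If $X\ge6$, then $Y\ge3W$ by (16), a contradiction. So $X<6$ and $Y\le42W$. It follows that $1/x_i$ and $1/s_i$ are $O(W)$ for $i=1,2$. The left-hand side of (9), in dimension two, is therefore $O(W\theta)$. For a small absolute $c_0$, Lemma 2.8 completes the induction.

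*The drop of $y$.* If $\nu\ge1/2$ and $y\le-2$, then (16) gives $2x_2>2/W$ and $\frac12s_2>\frac32W$, so $x_2s_2>3$. If $1/4\le\nu\le1/2-3/W$ and $y\ge-3$, then (16) gives $x_1>3/W$ and $2s_1=Y+D>5W-3W$, so $x_1s_1>3$. Both are impossible. Thus $y>-2$ in the first range of $\nu$, and $y<-3$ in the second.

Let $k_0$ be the last index with $\nu\ge1/2$, and $k_1$ the first with $\nu\le1/2-3/W$. Since $1/2-3/W\ge3/8$, we have $\nu_{k_1}>1/4$, and each step between these indices lowers $\nu$ by at least $3\theta/8$. Hence $k_1-k_0\le2+8/(W\theta)$. Over these steps the running minimum of $y$ falls by more than $1$, so one of them satisfies (15). □

### 4.3 Optimality of the Barrier Update

**Theorem 4.2** *There is an absolute constant $C$ with the following property. Let $n\ge4$, $\kappa\ge C$ and $C/(\kappa^{3/2}n)\le\theta<1$. Then there is a $P_*(\kappa)$-HLCP, having a solution with $\|x^*\|=\|s^*\|=1$, on which Algorithm 2 with $\rho_p=\rho_d=1$ and $\epsilon<1/4$ produces an iterate that is not positive.*

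*Proof* Let $G=\sqrt\kappa/35$. We first arrange that, for some $k$ with $\nu_k\ge1/4$,
$$Gy_{k+1}\le G\underline y-4,\qquad\text{where }\underline y:=\min_{j\le k}y_j\le0. \tag{17}$$

If $\theta\le c_0/24$, take $W=\min\{c_0/\theta,\ \kappa n/35^2\}$. Then $1/(W\theta)\le\max\{1/c_0,\ 35^2\sqrt\kappa/C\}$. For large $C$ we therefore have $W\ge24$ and $G\ge8+32/(W\theta)$. Lemma 4.3 gives (17).

If $\theta>c_0/24$, take $W=1$, and let $y$ mean $-t$ in the third equation of (13) and in the rest of this proof. Lemma 4.2 remains valid because $t^2\le\Pi$. Since $t_0=0$ and $t_1=\theta/2$, (17) holds with $k=0$ for large $C$.

Now choose $\omega$ by $1/\omega=2-G\underline y$, so that $\omega\le1/2$. The pair is $P_*(\kappa)$ by Lemma 4.2. Suppose that all iterates produced are positive. The algorithm then reaches iterate $k+1$, since before that $x^Ts\ge x_4s_4\ge\nu\ge1/4$.

Let $a_j=\omega x_3^j$ and $b_j=s_3^j/\omega$. By (13),
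$$\psi_j:=b_j-a_j=\frac1\omega-\omega\nu_j+Gy_j .$$
So $\psi_j\ge1$ for $j\le k$, and $\psi_{k+1}\le-2$ by (17). The second equation of (12) gives
$$b_ja_{j+1}+a_jb_{j+1}=\nu_{j+1}+a_jb_j . \tag{18}$$
We have $a_0=\omega\le1$. If $j<k$ and $a_j\le1$, then substituting $b=a+\psi$ in (18) yields
$$(\psi_j+2a_j)\,a_{j+1}\le1+a_j^2+a_j\psi_j\le\psi_j+2a_j .$$
The last inequality holds because $\psi_j(1-a_j)\ge(1-a_j)^2$. By induction, $a_k\le1$. Since $b_k\ge1$ and $b_{k+1}>0$, (18) now gives $a_{k+1}<a_k+1/b_k\le2$. But then $b_{k+1}=a_{k+1}+\psi_{k+1}<0$, a contradiction. □

## 5 Conclusions

In every dimension $n\ge2$, the worst-case radius from which full-Newton steps stay strictly feasible and converge lies between $1/(280(1+\sqrt{1+4\kappa}))$ and $2/\sqrt{1+4\kappa}$. The neighborhood proposed in [6] thus has the correct order, even though the proximity measure need not decrease inside it. The same analysis gives the order of the largest fixed barrier update. It is $((1+\kappa)n)^{-1/2}$ for the feasible method. For the infeasible method without centering steps it is $\kappa^{-3/2}n^{-1}$, when $n\ge4$ and $\kappa$ is large.

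We have not optimized the constants. In particular, we do not decide whether convergence holds up to the exact radius $1/(1+\sqrt{3+4\kappa})$ of [6]. Lemma 2.4 treats the coordinates separately, so its extension to symmetric cones is a topic for further research.
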